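# The Steiner tree polytope and subdivisions of $K_4$ with three Steiner corners

Claude

*Autonomous unpublished manuscript*

Goemans proved that the generalized subtour elimination constraints describe the vertex-weighted Steiner tree polytope of every graph with no subdivision of $K_4$. We show that only subdivisions with at least three Steiner vertices among their four corners need to be excluded. This contains both his theorem and Edmonds' description of the spanning tree polytope.

For 2-connected graphs, the condition is necessary and sufficient for the formulation to be integral on all subdivisions of the instance. It is also necessary and sufficient for the bidirected cut relaxation to have no gap on all subdivisions. For 2-connected quasi-bipartite instances, both characterizations hold without subdividing. For planar instances satisfying the condition, we also obtain integer decomposition and a packing theorem for Steiner trees.

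*Key words:* Steiner tree, polyhedral characterization, bidirected cut relaxation, excluded subdivisions, tree packing.

## 1. Introduction

A Steiner tree must contain the terminals of a graph and may contain any of the other vertices, the Steiner vertices. Goemans [7] studied a linear relaxation of the set of Steiner trees with one variable per edge and one per vertex. For nonnegative edge costs it is equivalent to the bidirected cut relaxation. It is integral when there are no Steiner vertices, whatever the graph. It is also integral when the graph has no subdivision of $K_4$, whatever the terminals. We identify the obstruction behind both facts: a subdivision of $K_4$ with at least three Steiner corners, which we call a *Steiner $K_4$*.

Section 2 recalls the formulation. In Section 3, we prove a composition theorem for two-vertex cuts and settle the case of two Steiner vertices. In Section 4, we prove that the formulation is integral for every instance with no Steiner $K_4$. A smallest counterexample turns out to be 3-connected, and we count the components left when its Steiner vertices are deleted. A rank argument gives more components than Steiner vertices, while Menger's theorem gives at most as many.

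Section 5 contains the converse for 2-connected graphs. In general this converse concerns the subdivisions of an instance. For quasi-bipartite instances it concerns the instance itself. We also derive a packing theorem when one further configuration, which cannot occur in planar graphs, is excluded. The characterization of arbitrary single instances remains open and is discussed in the last section.

## 2. Problem statement and formulation

### 2.1. Definitions

Graphs may have parallel edges but no loops. An *instance* $(G,T)$ consists of a connected graph $G=(V,E)$ and a nonempty set $T\subseteq V$ of terminals. We write $N=V\setminus T$ for the set of Steiner vertices. The instance is *quasi-bipartite* if no edge joins two Steiner vertices. A *Steiner tree* is a subtree of $G$ containing $T$. Its leaves need not be terminals.

For $S\subseteq V$, let $E(S)$ be the set of edges with both ends in $S$. We write $S+v$ and $S-v$ for adding and removing one element, and $w(A)$ for $\sum_{a\in A}w_a$.

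A *subdivision* of $(G,T)$ is an instance $(G',T')$ in which $G'$ is a subdivision of $G$ and $T'\cap V=T$. Each new vertex may thus be a terminal or a Steiner vertex.

For $j\in\{1,2\}$, a *$j$-separation* of $G$ is a pair of connected, edge-disjoint subgraphs $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$, each with at least one edge, whose union is $G$ and for which $|V_1\cap V_2|=j$.

### 2.2. Formulation

For $(x,y)\in\mathbb R^E\times\mathbb R^V$ and $S\subseteq V$, define

$$h(S)=y(S)-x(E(S)).$$

If $(x,y)$ is the incidence vector of a tree, then $h(S)$ counts the components that the tree induces on $S$. Let $P(G,T)$ be the polytope given by

$$h(V)=1, \tag{1}$$

$$h(S)\geq y_v,\qquad v\in S\subseteq V, \tag{2}$$

$$y_t=1,\qquad t\in T, \tag{3}$$

$$x_e\geq 0,\qquad e\in E. \tag{4}$$

This is the polytope $P_E$ of [7], with the constant coordinates $y_t$ retained. The constraints imply $x_e\leq y_v\leq 1$ whenever $v$ is an end of $e$. The integer points are exactly the incidence vectors of Steiner trees. We call $(G,T)$ *exact* if $P(G,T)$ is their convex hull.

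The *bidirected cut relaxation* replaces each edge by two opposite arcs of the same cost and fixes $r\in T$. It asks for nonnegative arc capacities of minimum cost that support a unit flow from $r$ to each other terminal. For $c\geq0$, its value is $\min\{cx:(x,y)\in P(G,T)\}$ (Goemans and Myung [8]). We say that it has *no gap* on $(G,T)$ if this value equals the minimum cost of a Steiner tree for every $c\geq 0$. It has no gap on an exact instance.

It is convenient to clear denominators. For an integer $k\geq0$, a *$k$-point* is an integer vector in $kP(G,T)$. It satisfies (2) and (4), with $h(V)=k$ and $y_t=k$ for $t\in T$. In particular, $h(S)\geq k$ whenever $S$ contains a terminal. A $k$-point *splits* if it is the sum of the incidence vectors of $k$ Steiner trees.

An instance is exact iff every $k$-point has a positive integer multiple that splits. We call it *normal* if every $k$-point itself splits, for every $k$. This is the integer decomposition property, and it implies exactness.

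## 3. Compositions and instances with two Steiner vertices

In the next two proofs we derive points of other instances from a $k$-point, and show that the $k$-point splits if the derived points do. The constructions commute with multiplication by a positive integer. Each proof therefore applies to both exactness and normality.

**Lemma 1.** *The following statements hold, and remain true with "normal" in place of "exact".*

(i) *Adding an edge parallel to an existing edge of an exact instance gives an exact instance.*

(ii) *Let $G_1,G_2$ be a 1-separation with $V_1\cap V_2=\{a\}$ and $T\cap V_1\neq\emptyset$. If $(G_1,T\cap V_1)$ and $(G_2,(T\cap V_2)+a)$ are exact, then so is $(G,T)$.*

**Proof.** For (i), add the values of the two parallel edges, split the resulting point, and distribute the occurrences of the edge between its two copies.

For (ii), a $k$-point satisfies $h(V_1)+h(V_2)=k+y_a$. Since $h(V_1)\geq k$ and $h(V_2)\geq y_a$, both inequalities are equalities. If $V_2$ contains a terminal, then $y_a=k$. The two restrictions are therefore a $k$-point and a $y_a$-point. Attach the $y_a$ trees of $G_2$ to the $y_a$ trees of $G_1$ that contain $a$. □

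Now let $G_1,G_2$ be a 2-separation with $V_1\cap V_2=\{a,b\}$. Form $G_i^+$ from $G_i$ by adding a new vertex $m_i$ and edges $am_i$ and $bm_i$. Goemans [7] used such a path to simulate a cycle under particular costs. We show that it can stand for an arbitrary side of the separation.

**Theorem 2.** *Suppose that $T\cap V_1\neq\emptyset$. If $(G_1^+,T\cap V_1)$ and $(G_2^+,(T\cap V_2)+m_2)$ are exact, then so is $(G,T)$. When $a\in T$, the graph $G_1^+$ may be replaced by $G_1$ with a new edge $ab$. Both statements remain true with "normal" in place of "exact".*

**Proof.** Let $(x,y)$ be a $k$-point. For $S\subseteq V_i$, put $h_i(S)=y(S)-x(E(S)\cap E_i)$. If $A\subseteq V_1$ and $B\subseteq V_2$ both contain $\{a,b\}$, then

$$h(A\cup B)=h_1(A)+h_2(B)-y_a-y_b. \tag{5}$$

Choose $S_i$ to minimize $h_i(S)$ over $\{a,b\}\subseteq S\subseteq V_i$, and set

$$\kappa_i=y_a+y_b-h_i(S_i)\geq0.$$

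Since $h(V_1\cup B)\geq k=h(V)$ for every $B$, equation (5) allows us to take $S_2=V_2$. Let

$$\mu=h(S_1\cup V_2)=y_a+y_b-\kappa_1-\kappa_2.$$

By (5), $\mu$ is the minimum of $h$ over all sets containing $\{a,b\}$. Moreover, $y_v\leq\mu\leq k$ for every $v\in V_2$. In particular, $\kappa_1+\kappa_2\leq y_b$, and $\mu=k$ if $V_2$ contains a terminal.

Extend the restriction of $(x,y)$ to $G_i$ by

$$y_{m_i}=\mu,\qquad x_{am_i}=y_a,\qquad x_{bm_i}=y_b-\kappa_i,$$

and let $h_i^+$ be the corresponding function on $G_i^+$. We check (2). For $S\subseteq V_i$ we have $h_i^+(S)=h_i(S)\geq h(S)$, so only sets containing $m_i$ need attention.

If $S$ contains at most one of $a,b$, the edges between $m_i$ and $S$ have total value at most $\min\{h_i(S),\mu\}$. Thus $h_i^+(S+m_i)\geq\max\{h_i(S),\mu\}$. If $S$ contains both, then

$$h_i^+(S+m_i)=h_i(S)-\kappa_{3-i}=h(S\cup S_{3-i}), \tag{6}$$

which is at least $\mu$ and at least $y_v$ for each $v\in S$. Hence (2) holds. Taking $S=V_i$ in (6) shows that we have a $k$-point of the first instance and a $\mu$-point of the second. Suppose that both split.

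On the first side, a tree containing $m_1$ also contains a terminal, so it meets $\{a,b\}$. At most $h_1^+(S_1+m_1)=\mu$ trees meet $S_1+m_1$. The trees meeting $\{a,b\}$ are therefore exactly the $\mu$ trees containing $m_1$. The degrees of $m_1$ sum to $\mu+\kappa_2$, so its degree is two in exactly $\kappa_2$ trees.

On the second side, suppose that $\omega$ trees consist of $m_2$ alone. The degrees of $m_2$ sum to $\mu+\kappa_1$, so its degree is two in $\kappa_1+\omega$ trees. If $\omega>0$, then $V_2$ contains no terminal. We may then transfer one branch at $m_2$ from a tree with two branches to a one-vertex tree. Repeating this, we may assume $\omega=0$.

Delete $m_1$ and $m_2$. The resulting forests are distributed as follows.

| Type of forest | In $G_1$ | In $G_2$ |
|---|---|---|
| a tree avoiding $a$ and $b$ | $k-\mu$ | $0$ |
| a tree containing $a$ but not $b$ | $\mu-y_b$ | $\mu-y_b$ |
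| a tree containing $b$ but not $a$ | $\mu-y_a$ | $\mu-y_a$ |
| a tree containing both | $\kappa_1$ | $\kappa_2$ |
| two trees, containing $a$ and $b$ respectively | $\kappa_2$ | $\kappa_1$ |

Pair the forests of the two sides within the second row and within the third row. Pair the fourth row of each side with the fifth row of the other. The unions of the pairs, together with the trees in the first row, are $k$ Steiner trees with sum $(x,y)$.

Finally, suppose $a\in T$, so that $\mu=y_a=k$. Give the new edge $ab$ the value $\kappa_2$. This defines a $k$-point, because $h_1(S)-\kappa_2=h(S\cup V_2)$ whenever $\{a,b\}\subseteq S\subseteq V_1$. Splitting it and deleting the new edge gives the same column for $G_1$. □

With two Steiner vertices, it suffices to make their occurrences overlap as little as possible. We use the matroid partition theorem [5] in the following form. Given matroids on $E$ with rank functions $r_1,\ldots,r_k$, a vector $x\in\mathbb Z_+^E$ is a sum of incidence vectors of independent sets, one from each matroid, iff $x(A)\leq\sum_i r_i(A)$ for all $A\subseteq E$.

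**Proposition 3.** *If $|N|\leq2$, then every $k$-point splits into trees of which exactly $\min\{k,h(N)\}$ meet $N$. In particular, the instance is normal.*

**Proof.** For nonempty $W\subseteq N$, put $\mu(W)=\min\{k,h(W)\}$. Then $\mu(\{v\})=y_v$. If $N=\{u,v\}$, then

$$\max\{y_u,y_v\}\leq\mu(N)\leq\min\{k,y_u+y_v\}.$$

We can therefore choose vertex sets $U_1,\ldots,U_k\supseteq T$ such that exactly $\mu(W)$ of them meet $W$, for each such $W$.

Apply matroid partition with the forests of $G[U_i]$ as the independent sets of the $i$th matroid. Ranks add over components, so it suffices to consider a nonempty connected edge set $A$. Let $S$ be its vertex set, and let $c_i$ be the number of components that $(S,A)$ induces on $S\cap U_i$. Since $r_i(A)=|S\cap U_i|-c_i$, we must show that

$$\sum_i c_i\leq y(S)-x(A). \tag{7}$$

Let $Z=S\cap N$. If $Z=\emptyset$, then every $c_i$ is 1, and (7) follows from $h(S)\geq k$.

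Otherwise, for each component $C$ of $(S,A)-Z$, let $W_C$ be its nonempty set of neighbors in $(S,A)$. On $U_i$, the vertices of $Z\cap U_i$ lie in one component, and $C$ is a further component exactly when $U_i$ misses $W_C$. Hence

$$\sum_i c_i=\mu(Z)+\sum_C\bigl(k-\mu(W_C)\bigr). \tag{8}$$

The edges of $A$ meeting $C$ belong to $E(C\cup W_C)\setminus E(W_C)$. These edges and the vertices of $C$ thus contribute at least

$$h(C\cup W_C)-h(W_C)\geq k-h(W_C) \tag{9}$$

to $y(S)-x(A)$. The vertices and edges within $Z$ contribute at least $h(Z)$. If $h(Z)\leq k$, then $\mu=h$ on the nonempty subsets of $Z$, and (7) follows from (8) and (9).

If $h(Z)>k$, then $|Z|=2$ and $\mu(Z)=k$. Let $Z'$ consist of $Z$ and all components with $W_C=Z$. These components add nothing to (8). Either $Z'=Z$ or $Z'$ contains a terminal, so $h(Z')\geq k$. Using this bound for the contribution of $Z'$, and (9) for the remaining components, again gives (7).

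Thus $x$ is a sum of $k$ forests, the $i$th lying in $G[U_i]$. Since $x(E)=y(V)-k=\sum_i(|U_i|-1)$, each forest is a spanning tree of its set $U_i$. □

**Corollary 4.** *Let $u,v$ be distinct Steiner vertices. If every other Steiner vertex has degree two and is adjacent to both $u$ and $v$, then the instance is normal.*

**Proof.** Let $M=N\setminus\{u,v\}$ and consider a $k$-point. For $m\in M$, put

$$\kappa_m=x_{um}+x_{vm}-y_m=h(V-m)-k\geq0.$$

Replace each $m$ by an edge $e_m=uv$ of value $\kappa_m$. The new value of $h(S)$ is the old value of $h(S\cup M)$ if $u,v\in S$, and is unchanged otherwise. We thus obtain a $k$-point. By Proposition 3, it splits into trees of which $\mu=\min\{k,h(N)\}$ meet $\{u,v\}$. Here $h(N)$ refers to the original point, so $\mu\geq y_m$ for all $m\in M$.

For each $m$, replace the occurrences of $e_m$ by the path through $m$. It remains to attach $m$ as a leaf to $u$ in $p=x_{um}-\kappa_m$ trees, and to $v$ in $q=x_{vm}-\kappa_m$ further trees. Both numbers are nonnegative, since $x_{um},x_{vm}\leq y_m$.

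Among the trees that did not use $e_m$, there are $y_u-\kappa_m\geq p$ containing $u$ and $y_v-\kappa_m\geq q$ containing $v$. There are $\mu-\kappa_m\geq y_m-\kappa_m=p+q$ containing at least one of them. Hall's theorem gives the required choice. □

## 4. Polyhedral characterization for instances with no Steiner $K_4$

**Definition 1.** The *corners* of a subdivision of $K_4$ or $K_{3,3}$ are its vertices of degree three. A *Steiner $K_4$* of $(G,T)$ is a subgraph that is a subdivision of $K_4$ with at least three corners in $N$. A *Steiner $K_{3,3}$* is a subgraph that is a subdivision of $K_{3,3}$ with all three corners of one side in $N$.

To our knowledge, the general classes previously known to be exact are those with $T=V$ (Edmonds [4]) and those with $G$ series–parallel (Goemans [7]; see also Margot, Prodon and Liebling [14]). Other work bounds the gap of the bidirected cut relaxation, which is now known to be less than two [1, 16], or compares it with stronger relaxations [2]. In network coding, Yin et al. [18] showed that an advantage over tree packing requires a $K_4$ minor, with no condition on the position of the terminals. Groenland, Nederlof and Koana [9] gave a polynomial algorithm when no $K_4$ minor is rooted at four *terminals*. Our condition restricts the Steiner vertices instead.

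Two examples show what it permits.

- Take a series–parallel graph on $N$, and replace each edge $uv$ by an arbitrary connected graph consisting of $u$, $v$ and new terminals. Every subdivision of $K_4$ then has all its corners in one of the inserted graphs.
- Take any connected graph on $T$ and two terminals $a,b$. Add any number of Steiner vertices of degree three, each adjacent to $a$, $b$ and a third terminal of its choice. Three Steiner corners would force both $a$ and $b$ to be corners too.

The treewidth, the number of terminals and the number of Steiner vertices can therefore all be unbounded.

**Theorem 5.** *Let $(G,T)$ have no Steiner $K_4$. Then:*

(i) *$(G,T)$ is exact, so (1)–(4) describe its vertex-weighted Steiner tree polytope.*

(ii) *If it also has no Steiner $K_{3,3}$, and in particular if $G$ is planar, then it is normal.*

One can optimize over $P(G,T)$ in polynomial time [7]. Part (i) thus solves the vertex-weighted Steiner tree problem on these instances in polynomial time, for costs of arbitrary sign.

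The proof needs two lemmas. The first concerns graphs only. For related results on prescribed branch vertices and branch sets, see [6, 10].

A *fan* from $v$ to a set $U$ not containing $v$ is a family of paths from $v$, disjoint except at $v$, each meeting $U$ exactly in its last vertex. We use three standard forms of Menger's theorem.

- The maximum size of a fan equals the minimum size of a set that avoids $v$ and meets all paths from $v$ to $U$. In a 3-connected graph this is at least three if $|U|\geq3$.
- If a fan is not of maximum size, there is a fan with one more path whose ends include the old ends (Perfect [17]).
- For nonadjacent $v,u$, call the component containing $v$ after deletion of a minimum $v$–$u$ vertex cut the *side* of that cut. One of these sides is contained in all the others.

**Lemma 6.** *Let $G$ be simple and 3-connected, with $|N|\geq3$ and no Steiner $K_4$. Then the instance is quasi-bipartite, it has a Steiner $K_{3,3}$, and $G-N$ has at most $|N|$ components.*

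**Proof.** Take distinct $u,v,w\in N$. Let $\Theta$ be the union of any three internally disjoint $u$–$w$ paths $P_1,P_2,P_3$.

*Claim 1. The vertex $v$ does not lie on $\Theta$.*

Suppose that $v$ lies on $P_1$. The two parts of $P_1$ form a fan from $v$ to the cycle $P_2\cup P_3$, with ends $u,w$. There is therefore a fan to this cycle with three ends $u,w,p$. Together with the cycle it forms a subdivision of $K_4$ with corners $u,v,w,p$, a contradiction.

*Claim 2. Some set of three vertices, disjoint from $\{u,v,w\}$, separates $v$ from $\{u,w\}$.*

Take a maximum fan from $v$ to $V(\Theta)$. No two of its ends lie on the same $P_i$, since we could then reroute $P_i$ through $v$, contrary to Claim 1. As $u$ and $w$ lie on all three paths, the fan has exactly three ends, one in the interior of each $P_i$. By Menger's theorem, three vertices other than $v$ meet all paths from $v$ to $\Theta$. They lie on the fan, so they differ from $u$ and $w$. This proves the claim.

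The fan and $\Theta$ form a Steiner $K_{3,3}$. Claim 2 also shows that no two Steiner vertices are adjacent.

*Claim 3. For each $v\in N$, some set $X_v$ of three terminals separates $v$ from $N-v$.*

For $u\in N-v$, a minimum $v$–$u$ cut has size three. Let $R_u$ be the smallest side of such a cut. The cut itself is the set of neighbors of $R_u$ outside $R_u$.

Given another $w\in N-v$, let $X$ be the cut from Claim 2 and let $R$ be its side. Then $R_u\subseteq R$. Thus $R_u$ and its neighbors lie in $R\cup X$, which does not contain $w$. It follows that $R_u$ is also the side of a minimum $v$–$w$ cut, so $R_w\subseteq R_u$. By symmetry, all the sets $R_u$ coincide. Their common cut avoids $N$, which proves the claim.

Every component of $G-N$ has at least three neighbors in $N$, since otherwise its neighbors would separate it from another Steiner vertex. A component adjacent to $v$ therefore connects $v$ to $N-v$, and must meet $X_v$. Hence each $v\in N$ is adjacent to at most three components. Counting adjacent pairs of a component and a Steiner vertex completes the proof. □

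The second lemma gives the opposite bound at a fractional extreme point. Its proof uses the uncrossing method of Jain [11]. The count is analogous to the sparsity bound for hypergraphic relaxations of Chakrabarty, Könemann and Pritchard [2].

**Lemma 7.** *Let $(G,T)$ be quasi-bipartite. If $P(G,T)$ has an extreme point with $x_e>0$ for all $e\in E$ and $0<y_v<1$ for all $v\in N$, then $G-N$ has at least $|N|+1$ components.*

**Proof.** Call $S$ *tight* if it contains a terminal and $h(S)=1$. Let $\ell(S)$ be the linear part of $h(S)$ in the variables indexed by $E\cup N$.

If $S\subseteq N$, then $h(S)=y(S)$, so (2) is strict or trivial. If $S$ meets $T$, then (2) can be an equality only for $v\in T$. Since the point is extreme, the forms $\ell(S)$ of the tight sets therefore have rank $|E|+|N|$.

Two tight sets *cross* if they share a terminal and neither contains the other. For crossing $S$ and $L$, let $D$ be the set of edges between $S\setminus L$ and $L\setminus S$. Then

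$$2=h(S)+h(L)=h(S\cap L)+h(S\cup L)+x(D).$$

Both the intersection and the union contain a terminal. They are therefore tight and $D$ is empty, whence

$$\ell(S)+\ell(L)=\ell(S\cap L)+\ell(S\cup L). \tag{10}$$

Let $\mathcal L$ be a maximal family of tight sets no two of which cross. It contains $V$ and every set $\{t\}$ with $t\in T$. We claim that its forms span those of all tight sets.

Otherwise, choose a tight $S$ whose form is outside this span and which crosses as few members of $\mathcal L$ as possible. By maximality it crosses some $L\in\mathcal L$. Let $t$ be a terminal in $S\cap L$, and let $M\in\mathcal L$.

- If $M$ crosses $S\cap L$, then $M\subseteq L$. Thus $M\not\subseteq S$ and $S\not\subseteq M$, so $M$ crosses $S$.
- If $M$ crosses $S\cup L$ and shares a terminal with $L$, then $L\subseteq M$. Thus $t\in M$ and neither of $M,S$ contains the other, so $M$ crosses $S$.
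- If $M$ crosses $S\cup L$ and shares no terminal with $L$, then it shares one with $S$ and misses $t$. Again $M$ crosses $S$.

The set $L$ crosses neither $S\cap L$ nor $S\cup L$. Both therefore cross fewer members than $S$ does. By (10), one of their forms is outside the span, a contradiction.

Under inclusion, $\mathcal L$ is a rooted tree whose leaves are the $|T|$ singletons. The leaves have zero forms, and at most $|T|-1$ members have two or more children.

Suppose that $S$ has a single child $S'$. Then $\emptyset\neq S\setminus S'\subseteq N$. Since $h(S)=h(S')$ and $y>0$, there is an edge $vt\in E(S)$ with $v\in S\setminus S'$ and $t\in T$. The members containing $t$ form a chain, in which $S$ is the first to contain $v$. The edge thus determines $S$, so at most $|E|-|E(T)|$ members have a single child. Consequently,

$$|E|+|N|\leq (|T|-1)+(|E|-|E(T)|).$$

The graph $G-N$ has at least $|T|-|E(T)|\geq|N|+1$ components. □

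**Proof of Theorem 5.** Take a counterexample to either part, with $|E|$ minimum and, subject to this, $|N|$ minimum. By Proposition 3 and Lemma 1, $G$ is simple and 2-connected.

For any 2-separation, the instances in Theorem 2 inherit the hypotheses. Indeed, the added vertex cannot be a corner, and the added path or edge can be replaced by an $a$–$b$ path through the other side. This has two consequences.

(a) *Every 2-separation has a side with at most two edges.* Otherwise both $G_1^+$ and $G_2^+$ have fewer edges than $G$, and Theorem 2 applies.

(b) *Both neighbors of a vertex of degree two are Steiner vertices.* Suppose that such a vertex $m$ has neighbors $a\in T$ and $b$. Take the path $a,m,b$ as $G_2$. Then $G_1$ with a new edge $ab$ has fewer edges than $G$, and the instance on $G_2^+$ has at most two Steiner vertices. Theorem 2 and Proposition 3 give a contradiction.

By (b), $G$ is not a cycle. If $|E|\leq6$, then $G$ is either $K_4$ or the union of three internally disjoint paths with common ends, of lengths $(1,2,2)$, $(2,2,2)$ or $(1,2,3)$. The last possibility violates (a). The preceding two are covered by (b) and Corollary 4. Thus $G=K_4$ in this case.

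Suppose that $|E|\geq7$. By (a), no two vertices of degree two are adjacent, no two have the same neighbors, and none lies in a triangle. Suppressing them gives a simple 2-connected graph $H$ of minimum degree at least three. A two-vertex cut in $H$ would give a 2-separation of $G$ with at least three edges on each side. Hence $H$ is 3-connected.

In all cases, then, $G$ arises from a simple 3-connected graph $H$ by subdividing some edges once. By (b), both ends of each subdivided edge are Steiner vertices. If $H$ has at most two Steiner vertices, then Proposition 3 or Corollary 4 applies.

Otherwise, apply Lemma 6 to $H$ and its Steiner vertices. Its proof does not require a terminal to be present. No two of these vertices are adjacent, so $G=H$ is quasi-bipartite. It also has a Steiner $K_{3,3}$, which proves (ii).

For (i), take a fractional extreme point $(x,y)$. If $x_e=0$, it gives a fractional extreme point of $P(G-e,T)$. If $y_v=1$ for some $v\in N$, it is a fractional extreme point of $P(G,T+v)$. Both contradict minimality. Thus $x>0$ and $0<y_v<1$ for all $v\in N$. Lemma 7 gives at least $|N|+1$ components of $G-N$, while Lemma 6 gives at most $|N|$. This contradiction proves (i). □

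## 5. Converse and consequences

### 5.1. Necessity of the condition

A Steiner $K_4$ is *long* if it has three Steiner corners such that each of the three paths joining them in the subdivision has an interior vertex. The smallest example has seven vertices and is a familiar fractional instance, the smallest of the odd wheels studied by Chopra and Rao [3]. The rest of a 2-connected graph cannot repair it.

**Proposition 8.** *If $G$ is 2-connected and $(G,T)$ has a long Steiner $K_4$, then $P(G,T)$ contains a half-integral point that is not a convex combination of Steiner trees. If each of the three paths has a terminal in its interior, then the bidirected cut relaxation has a gap on $(G,T)$.*

**Proof.** Let $K$ be the subdivision and $Z$ the set of the three chosen corners. The graph $K-Z$ has four components. Extend them to disjoint connected sets $W_0,W_1,W_2,W_3$ that cover all components of $G-Z$ meeting $K$, with the fourth corner in $W_0$. Let $W_4,\ldots,W_q$ be the other components of $G-Z$ that contain a terminal, taking $q=3$ if there are none.

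We select some edges, called *links*. For $W_0$, select the three edges of $K$ joining it to $Z$. For each of $W_1,W_2,W_3$, select the two edges of $K$ joining it to $Z$. For each further $W_j$, select two edges to distinct vertices of $Z$, which exist by 2-connectivity.

Set $x=\frac12$ on the links and $x=1$ on a spanning tree of each $W_j$. Set $y=\frac12$ on $Z$ and $y=1$ on each $W_j$. All other coordinates are zero. Then (1), (3) and (4) hold.

To check (2), let $s=|S\cap Z|$. If $S$ meets no $W_j$, then $h(S)=s/2$, which suffices. Otherwise, each $W_j$ met by $S$ contributes to $h(S)$, together with its links, at least $1-s/2$. For $j\geq1$ this contribution is also nonnegative. Since $Z$ contributes $s/2$, we obtain $h(S)\geq1$.

Any tree in a convex decomposition of $(x,y)$ would contain $W_1,W_2,W_3$ and use only edges with $x_e>0$. It would therefore contain at least two vertices of $Z$. This is impossible, since $y(Z)=\frac32$.

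For the last assertion, give cost 0 to the selected spanning trees, cost 1 to the links of $W_0$, cost 2 to the other links, and cost $2q+2$ to all remaining edges. Then $cx=2q+\frac32$. Each of $W_1,\ldots,W_q$ contains a terminal. A Steiner tree of cost less than $2q+2$ must thus use exactly one link of each, at most one link of $W_0$, and none of the remaining edges. It cannot then connect two vertices of $Z$. But its links at $W_1,W_2,W_3$ cannot all have the same end in $Z$, a contradiction. □

**Theorem 9.** *For a 2-connected instance $(G,T)$, the following are equivalent.*

(i) *There is no Steiner $K_4$.*

(ii) *Every subdivision of $(G,T)$ is exact.*

(iii) *The subdivision with one new Steiner vertex on each edge is exact.*

(iv) *The bidirected cut relaxation has no gap on any subdivision of $(G,T)$.*

**Proof.** Subdividing creates no Steiner $K_4$, so (i) implies (ii) by Theorem 5. Clearly (ii) implies (iii) and (iv). If (i) fails, place one new vertex on each edge. Proposition 8 refutes (iii) when the new vertices are Steiner vertices, and refutes (iv) when they are terminals. □

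When $|T|=1$, every subdivision of $K_4$ is a Steiner $K_4$. The series–parallel theorem of [7] is therefore best possible for rooted trees, among classes of 2-connected graphs closed under subdivision.

In many cases no subdividing is needed.

**Corollary 10.** *Let $G$ be 2-connected, and suppose that no edge joins two Steiner vertices of degree at least three. Then $(G,T)$ is exact iff it has no Steiner $K_4$. If the instance is quasi-bipartite, these conditions are also equivalent to the bidirected cut relaxation having no gap.*

**Proof.** Every Steiner $K_4$ is long. In the quasi-bipartite case, every path between two Steiner vertices has a terminal in its interior. Apply Theorem 5 and Proposition 8. □

For half-integral points, we need no assumption on adjacent Steiner vertices.

**Corollary 11.** *Let $G$ be 2-connected. Every half-integral point of $P(G,T)$ is a convex combination of Steiner trees iff there is no long Steiner $K_4$.*

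**Proof.** Necessity is Proposition 8. For sufficiency, restrict a half-integral point to its support. The support is connected by (1)–(3), since $h$ adds over its components. Declare all vertices with $y_v=1$ to be terminals.

By (2), the other vertices induce a forest whose edges have value $\frac12$. Contract each tree of this forest to a Steiner vertex of value $\frac12$. This preserves $h$ on sets that are unions of contracted trees and terminals. We thus obtain a feasible point of a quasi-bipartite instance.

A Steiner $K_4$ in that instance would expand to a long Steiner $K_4$ of $(G,T)$. Theorem 5 therefore decomposes the contracted point. Expanding each contracted vertex to its whole tree decomposes the original point. □

### 5.2. Packing Steiner trees

We use two classical results. Write $\lambda(s,v)$ for the maximum number of edge-disjoint paths from $s$ to $v$, the paths being directed in a digraph.

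- Every digraph with a root $s$ has a spanning subdigraph that preserves $\lambda(s,v)$ and has in-degree exactly $\lambda(s,v)$ at every $v\neq s$ (Lovász [13]).
- Every graph has an orientation with at least $\lfloor\lambda(u,v)/2\rfloor$ edge-disjoint directed paths from $u$ to $v$, for all distinct $u,v$ (Nash-Williams [15]).

**Theorem 12.** *Suppose that $(G,T)$ has neither a Steiner $K_4$ nor a Steiner $K_{3,3}$, and let $r\in T$. Then $G$ has $k$ edge-disjoint Steiner trees iff it has an orientation with $k$ edge-disjoint directed paths from $r$ to each other terminal. In particular, such trees exist if every two terminals are joined by $2k$ edge-disjoint paths.*

**Proof.** Given the trees, orient each away from $r$.

Conversely, add a new root $s$ with $k$ parallel arcs to $r$, and apply Lovász's theorem. Let $x$ be the incidence vector of the retained edges of $G$, and put $y_v=\lambda(s,v)$. Then $y_t=k$ for each terminal, and $h(S)$ is the number of retained arcs entering $S$. Hence $h(V)=k$ and $h(S)\geq y_v$ for $v\in S$. This $k$-point splits by Theorem 5(ii). Its trees are edge-disjoint because $x$ is a 0–1 vector.

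The last assertion follows from the theorem of Nash-Williams. □

The last assertion is Kriesell's conjecture [12] for these instances. For series–parallel graphs, Theorem 12 also follows from the directed packing theorem of Yin et al. [18].

## 6. Open problem

The hypothesis on adjacent Steiner vertices in Corollary 10 cannot simply be dropped. If $T=\{r\}$, then in the coordinates $E\cup N$ the polytope $P(G,T)$ is a cone truncated by the bounds $y_v\leq1$. Every nonzero extreme point thus has some $y_v=1$. By Proposition 3, the graph $K_4$ with one terminal is exact, although it is itself a Steiner $K_4$.

Is every instance with no *long* Steiner $K_4$ exact? Together with Proposition 8, a positive answer would characterize all exact 2-connected instances. Corollary 11 settles the question for half-integral points only. We also do not know whether the exclusion of a Steiner $K_{3,3}$ is needed in Theorems 5(ii) and 12.
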